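\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\V}{\mathbf V}
\newcommand{\I}{\mathcal I}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathcal E}
\newcommand{\K}{\mathcal K}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Sy}{\mathcal S}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{How Many Finite-Difference Filters Can the\\ Generalized Method of Moments Use?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
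\maketitle

\begin{abstract}
We consider the GMM estimator of a stationary Gaussian sequence built from the quadratic variations of its differences of orders $1,\dots,L$, with the classical optimal weights. Its asymptotic variance decreases to the Cram\'er--Rao bound as $L$ grows. We show that with $N$ observations it can nevertheless use only about $\log N/\log 9$ filters, and that it becomes inconsistent after about $\log N/\log 3$. These constants are the same for every model in a class that includes short and long memory. We give a necessary and sufficient condition for asymptotic normality and find the non-Gaussian limit at the threshold, which involves a geometric series of Laplace variables. The results apply to the three parameters of the fractional Ornstein--Uhlenbeck (fOU) process, for every $H\in(0,1)$, every drift and every sampling step. For that process, weighting the same statistics by their exact covariance gives an efficient estimator whenever $L\to\infty$ and $L=o(N)$.
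\end{abstract}

\noindent\textbf{MSC subject classifications:} Primary 62M09, 62F12; secondary 42C05.\\
\textbf{Keywords:} Method of moments, finite differences, fractional Ornstein--Uhlenbeck process, end effects, orthogonal polynomials.

\tableofcontents

\section{Introduction}

This article concerns the estimation of a stationary Gaussian process from one trajectory, observed with a fixed time step over an increasing horizon. The estimator matches the empirical variances of $L$ filtered versions of the data to their theoretical values. We ask how large $L$ may be.

Quadratic variations of filtered data are a standard tool for fractional processes; see Istas and Lang \cite{IL} and Coeurjolly \cite{Coe}. Barboza and Viens \cite{BV} combined several of them through Hansen's Generalized Method of Moments \cite{Han} and applied the method to all three parameters of the fOU process. They use the finite differences of orders $1,\dots,L$, weighted by the inverse of their long-run covariance matrix $\Omega$. Their theory is for fixed $L$, and their simulations, with $L\le7$, suggest that the error falls as filters are added. Maleki Almani and Sottinen \cite{MS} extended the method to multi-mixed fOU processes, and related moment estimators appear in \cite{HH,HR,BCPV}. Under infill asymptotics, Aza\"is, Bachoc, Lagnoux and Nguyen \cite{ABLN} found numerically that aggregating variations of several orders comes close to the Cram\'er--Rao bound. In these works the number of moments is fixed.

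Other results also encourage a large $L$. For Gaussian ARMA models, the best estimator based on $L$ sample covariances approaches the Cram\'er--Rao bound as $L\to\infty$ \cite{PF}. General theories with a growing number of moment conditions allow that number to be a power of the sample size \cite{KM,DIN,CCC}. It has also long been known, from the variate difference method, that variances of successive differences are linear combinations of serial covariances up to end terms \cite{Tin,Que,And}. For fixed $L$ those terms are of order $1/N$.

In the present article we show that the end terms limit the estimator of \cite{BV} to logarithmically many filters. For the fOU process, put
\begin{equation}\label{Lstar}
L_N^*=\log_9N+3\log_9\log N-2\,\mathbf 1_{\{H\ge1/2\}}\log_9\log\log N .
\end{equation}
When $L\to\infty$, the error multiplied by $\sqrt N$ is asymptotically normal if and only if $L-L^*_N\to-\infty$, and the estimator is then efficient. We find the limit law at and beyond this threshold, and we locate the loss of consistency at $\log_3N+O(\log\log N)$. To our knowledge, neither these thresholds nor any other asymptotics of this estimator with growing $L$ have been obtained before.

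The reason for the threshold is geometric. The optimal weights define a polynomial of degree $L$ that approximates the score on the interval $[0,4]$, which is the range of $|1-e^{ix}|^2$. At the two ends of the sample, this polynomial is evaluated at the complex points $(1-e^{ix})(1-e^{iy})$. These fill a cardioid, on which polynomials bounded on $[0,4]$ can grow like $3^L$. The end terms are therefore about $3^L/N$, against $N^{-1/2}$ for the rest of the sample. To get exact conditions and limit laws we also need precise asymptotics for the expansion of the score in orthogonal polynomials. These give, in passing, the exact rate at which the information in $L$ filters approaches the Fisher information.

Section \ref{sec:gen} defines the estimator and treats consistency, limit laws and the choice of weights for a general class of Gaussian sequences. Section \ref{sec:fou} applies the results to the fOU process. Section \ref{sec:num} compares the asymptotics with exact values for small $L$. The technical proofs are in Appendix \ref{app}.

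\section{Joint Estimation of Gaussian Stationary Processes with Many Filters}\label{sec:gen}

Let $(X_t)_{t\in\mathbb Z}$ be a centered stationary Gaussian sequence, observed at $t=0,\dots,N$. We write $\int F$ for $\frac1{2\pi}\int_{-\pi}^{\pi}F(x)\,dx$. The autocovariances are $\int e^{ikx}f$, where $f=f_{\theta_0}$ belongs to a family $(f_\theta)_{\theta\in\Theta}$ of spectral densities. We write $\nabla f$ for the gradient in $\theta$ at $\theta_0$, and $u(x)=|1-e^{ix}|^2$. Constants denoted by $C$ may change from line to line and never depend on $N$ or $L$.

\begin{assumption}\label{A1}
The set $\Theta\subset\mathbb R^p$ is a compact rectangle with $\theta_0$ in its interior. The last coordinate is a scale $\sigma\in[\sigma_-,\sigma_+]\subset(0,\infty)$, meaning that $f_\theta/\sigma^2$ does not depend on $\sigma$. The map $\theta\mapsto f_\theta\in L^1$ is $C^2$, $f_\theta\ne f$ for $\theta\neq\theta_0$, and the components of $\nabla f$ are linearly independent.
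\end{assumption}

Let $\Sy_\nu$ be the class of even $2\pi$-periodic functions $r$, of class $C^2$ off $2\pi\mathbb Z$, with $|r^{(j)}(x)|\le C|x|^{\nu-j}$ for $j=0,1,2$ and $0<|x|\le\pi$.

\begin{assumption}\label{A2}
There are $d\in(-\frac12,\frac12)$, $\beta\in(0,1)$, $c_0>0$ and $a,b\in\mathbb R^p$ such that
\[
f=c_0u^{-d}e^{r_0},\qquad \nabla\log f=a-b\log u+r_1,
\]
where $r_0$ and the components of $r_1$ belong to $\Sy_\beta$.
\end{assumption}

Assumption \ref{A2} holds for causal invertible ARMA and fARIMA models and for fractional Gaussian noise. The fOU process is treated in Section \ref{sec:fou}. Define
\[
\I=\frac12\int\nabla\log f\,(\nabla\log f)',\qquad
\kappa=\frac{\Gamma(\frac32-d)}{\sqrt\pi\,\Gamma(1-d)},\qquad
(\omega_k,v)=\begin{cases}(1,a)&\text{if }b=0,\\ (\log k,2b)&\text{if }b\ne0.\end{cases}
\]
The matrix $\I$ is the Fisher information per observation (see \cite{Dah}), and it is positive definite. Since $\partial_\sigma\log f=2/\sigma_0$, we have $v\neq0$.

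Let $\Delta X_t=X_t-X_{t-1}$ and $n=N-L+1$. As in \cite{BV}, define vectors in $\mathbb R^L$ and an $L\times L$ matrix by
\[
\hat\V_N=\Big(\frac1n\sum_{t=L}^N(\Delta^\ell X_t)^2\Big)_{1\le \ell\le L},\qquad
\V(\theta)=\Big(\int u^\ell f_\theta\Big)_{1\le\ell\le L},\qquad
\Omega_{\ell\ell'}=2\int u^{\ell+\ell'}f^2 .
\]
For fixed $L$, $\Omega$ is the limit of $\Omega_N:=n\Cov(\hat\V_N)$. The GMM estimator $\hat\theta_N$ is any measurable minimizer over $\Theta$ of
\[
\hat Q_N(\theta)=(\hat\V_N-\V(\theta))'A_N(\hat\V_N-\V(\theta)).
\]

\begin{assumption}\label{A3}
$L=L_N\to\infty$ and $L\le N/2$. The symmetric, possibly random, matrix $A_N$ satisfies $(1-\epsilon_N)\Omega^{-1}\le A_N\le(1+\epsilon_N)\Omega^{-1}$ with $\epsilon_N=o_P(1/L)$.
\end{assumption}

This covers the choice $A_N=\Omega^{-1}$ of \cite{BV} and, for the fOU process, its two-step version (Lemma \ref{twostep}). Assumptions \ref{A1}--\ref{A3} are in force until Section \ref{sec:prac}.

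Let $\Pol_K$ be the space of real polynomials of degree at most $K$ that vanish at $0$, with norm $\|P\|^2=2\int P(u)^2f^2$. Let $\pi_1,\pi_2,\dots$ be orthonormal for this norm, with $\pi_k\in\Pol_k$ and with positive coefficient of $\cos kx$ in $u^{-1}\pi_{k+1}(u)$. For $P(\zeta)=\sum_\ell c_\ell\zeta^\ell\in\Pol_L$ put
\[
Y(P)=\sum_{\ell}c_\ell\sum_{t=L}^N\big[(\Delta^\ell X_t)^2-\mathbb E(\Delta^\ell X_t)^2\big].
\]
Define $Z,\mu(\theta)\in\mathbb R^L$, $s_k\in\mathbb R^p$ and the $L\times p$ matrix $S=\nabla\mu(\theta_0)$, whose rows are the $s_k'$, by
\[
Z_k=\frac{Y(\pi_k)}n,\qquad \mu_k(\theta)=\int\pi_k(u)(f_\theta-f),\qquad s_k=\int\pi_k(u)\nabla f .
\]
The matrix $\Pi$ of coefficients of $\pi_1,\dots,\pi_L$ satisfies $\Pi\Omega\Pi'=I$. Hence
\begin{equation}\label{Q}
\hat Q_N(\theta)=(Z-\mu(\theta))'M(Z-\mu(\theta)),\qquad \|M-I\|_{op}\le\epsilon_N ,
\end{equation}
for a symmetric matrix $M$. Also $\I_L:=S'S=\nabla\V'\Omega^{-1}\nabla\V$ is the inverse of the asymptotic variance for fixed $L$. Our first lemma shows how it approaches $\I$.

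\begin{lemma}\label{coef}
Let $h=a_1-b_1\log u+r$ with $a_1,b_1\in\mathbb R$ and $r\in\Sy_\beta$. As $k\to\infty$,
\[
\int\pi_k(u)fh=\begin{cases}(\kappa a_1+o(1))/k&\text{if }b_1=0,\\ (2\kappa b_1+o(1))(\log k)/k&\text{if }b_1\ne0.\end{cases}
\]
Consequently $s_k=(\kappa v+o(1))\omega_k/k$ and $\I-\I_L=(\kappa^2vv'+o(1))\,\omega_L^2/L$.
\end{lemma}
\begin{proof}See Appendix \ref{app}.\end{proof}

We now separate the ends of the sample. Each $P\in\Pol_K$ has a unique expansion $P(u(x))=\sum_{k=1}^Km_k|1-e^{ikx}|^2$. The left side below vanishes when $z_1z_2=1$, so
\begin{equation}\label{R}
P\big((1-z_1)(1-z_2)\big)-\sum_{k=1}^Km_k(1-z_1^k)(1-z_2^k)=(1-z_1z_2)R_P(z_1,z_2)
\end{equation}
for a real symmetric polynomial $R_P=\sum_{0\le j,k<K}R_{jk}z_1^jz_2^k$. Substitute $X_{t-j}X_{t-k}$ for $z_1^jz_2^k$ and sum over $t$. The right side telescopes, and $Y(P)=\B(P)+\E(P)$, with a \emph{bulk term} and an \emph{end term}
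\begin{align*}
\B(P)&=\sum_km_k\sum_{t=L}^N\big[(X_t-X_{t-k})^2-\mathbb E(X_t-X_{t-k})^2\big],\\
\E(P)&=\sum_{j,k}R_{jk}\big(X_{N-j}X_{N-k}-X_{L-1-j}X_{L-1-k}\big).
\end{align*}

\begin{lemma}\label{bounds}
For $K\le L$ and $P\in\Pol_K$:
\begin{itemize}
\item[(i)] $|n^{-1}\Var\B(P)-\|P\|^2|\le CK^Cn^{-1/2}\|P\|^2$.
\item[(ii)] $\Var\E(P)\le C\,9^KK^{-1}\|P\|^2$.
\item[(iii)] If $K=O(\log N)$, $P_N\in\Pol_K$ and $\|P_N\|\to\varsigma$, then $n^{-1/2}\B(P_N)\dto\mathcal N(0,\varsigma^2)$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix \ref{app}.\end{proof}

To describe the end term exactly, let $\Xi_0,\Xi_1,\dots$ be independent with density $\frac12e^{-|x|}$, and put
\[
q=\frac{\sqrt{41}-4\sqrt2}{3}\approx0.2488,\qquad W=\sqrt{\frac{1-q^2}2}\,\sum_{j\ge0}q^j\,\Xi_j .
\]
The variable $W$ is symmetric and has a density, unit variance and a positive fourth cumulant. Let $D(z)=\exp\big(\frac12\int\frac{e^{ix}+z}{e^{ix}-z}\log f\big)$ be the Szeg\H o function of $f$, and set
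\[
x_0=\arccos\Big(-\frac13\Big),\qquad
\chi=\Big(\frac{81\sqrt3}{256\pi}\Big)^{1/2}\frac{f(x_0)}{|D(-e^{ix_0}/3)|^2}.
\]

\begin{lemma}\label{ends}
Let $\tilde\omega_k$ be either $1$ or $\log k$. Let $(c_k)$ be a real sequence with $c_k=(c+o(1))\tilde\omega_k/k$, and let $P_L=\sum_{k\le L}c_k\pi_k$. Then
\[
\frac{L^{3/2}}{3^L\tilde\omega_L}\,\E(P_L)\dto c\chi W .
\]
If $L=O(\log N)$, this holds jointly with the convergence of $n^{-1/2}\B(P_L)$, and the two limits are independent.
\end{lemma}
\begin{proof}See Appendix \ref{app}.\end{proof}

\subsection{Consistency}

Write $\delta_N=\hat\theta_N-\theta_0$.

\begin{lemma}\label{lin}
For large $N$, on the event $\{\epsilon_N\le\frac12\}$, we have $|\delta_N|\le C|Z|$. If moreover $\hat\theta_N$ is interior to $\Theta$, then
\[
|\I_L\delta_N-S'Z|\le C\big(\epsilon_N+L^{3/2}|\delta_N|\big)|Z| .
\]
\end{lemma}
\begin{proof}See Appendix \ref{app}.\end{proof}

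Sum Lemma \ref{bounds}(i)--(ii) over $\pi_1,\dots,\pi_L$ and use $L^CN^{-3/2}\le N^{-1}+L^{2C}N^{-2}$. This gives
\begin{equation}\label{Z}
\mathbb E|Z|^2\le C\Big(\frac LN+\frac{9^L}{LN^2}\Big).
\end{equation}

\begin{theorem}[Consistency]\label{cons}
\leavevmode
\begin{itemize}
\item[(i)] If $3^L/(NL^{1/2})\to0$, then $\hat\theta_N\to\theta_0$ in probability.
\item[(ii)] If $3^L/(NL^{9/2})\to\infty$, then $\liminf\mathbb P(\hat\sigma_N=\sigma_+)\ge\frac12$, so $\hat\theta_N$ is inconsistent.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) follows from Lemma \ref{lin} and \eqref{Z}.

For (ii), let $\nu(\theta)=\Pi\V(\theta)$, $\nu_0=\nu(\theta_0)$ and $y=\nu_0+Z$. Then $\hat\theta_N$ minimizes
\[
\Psi(\theta)=\nu(\theta)'M\nu(\theta)-2y'M\nu(\theta).
\]
By \eqref{sup} in the appendix, $|\nu(\theta)|\le CL^{3/2}$ on $\Theta$. Work on $\{\epsilon_N\le\frac12\}$ and suppose that $\hat\sigma_N<\sigma_+$. Since $\nu$ is proportional to $\sigma^2$, the one-sided first-order condition in $\sigma$ gives $y'M\hat\nu\le\hat\nu'M\hat\nu$, where $\hat\nu=\nu(\hat\theta_N)$. Hence $\Psi(\hat\theta_N)\ge-CL^3$. As $\Psi(\theta_0)\le-2\nu_0'MZ$, it follows that $\nu_0'MZ\le CL^3$.

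Put $e=3^L/(nL^{3/2})$, so that $L^3=o(e)$. By Lemma \ref{coef} with $h=1$, the $k$-th coordinate of $\nu_0$ is $(\kappa+o(1))/k$. The bulk part of $\nu_0'Z$ is $o_P(e)$ by Lemma \ref{bounds}(i), because $N\le3^L$ eventually. Also $\epsilon_N|Z|=o_P(e)$ by \eqref{Z}. Lemma \ref{ends} now gives $\nu_0'MZ/e\dto\kappa\chi W$. Therefore $\limsup\mathbb P(\hat\sigma_N<\sigma_+)\le\mathbb P(W\le0)=\frac12$.
\end{proof}

The two conditions leave a window of width $O(\log\log N)$ for $L$, next to $\log_3N$, in which we do not decide consistency. For asymptotic normality there is no such gap.

\subsection{Asymptotic Normality}

The size of the end term relative to the bulk is measured by
\[
\tau_N=\frac{3^L\,\omega_L}{L^{3/2}\sqrt N}.
\]
Since $L$ is an integer, limits below may be taken along any sequence of sample sizes.

\begin{theorem}[Limit laws]\label{main}
\leavevmode
\begin{itemize}
\item[(i)] If $\tau_N\to\tau\in[0,\infty)$, then
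\[
\sqrt N(\hat\theta_N-\theta_0)\dto\xi+\tau\kappa\chi W\,\I^{-1}v,
\]
where $\xi\sim\mathcal N(0,\I^{-1})$ is independent of $W$.
\item[(ii)] If $\tau_N\to\infty$ and $L3^L=o(N)$, then
\[
\frac{NL^{3/2}}{3^L\omega_L}(\hat\theta_N-\theta_0)\dto\kappa\chi W\,\I^{-1}v .
\]
\item[(iii)] The sequence $\sqrt N(\hat\theta_N-\theta_0)$ is tight if and only if $\tau_N$ is bounded. It has a normal limit if and only if $\tau_N\to0$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $e_N=\tau_N/\sqrt N$ and suppose first that $L=O(\log N)$. By \eqref{Z}, $|Z|=O_P(L(N^{-1/2}+e_N))$. For $y\in\mathbb R^p$ we have $y'S'Z=Y(P)/n$ with $P=\sum_{k\le L}(y's_k)\pi_k$, and $\|P\|^2\to y'\I y$. Lemmas \ref{coef}--\ref{ends} and the Cram\'er--Wold device give
\begin{equation}\label{score}
\sqrt N\,S'Z\dto\I\xi+\tau\kappa\chi Wv\quad\text{if }\tau_N\to\tau<\infty,\qquad
\frac{S'Z}{e_N}\dto\kappa\chi Wv\quad\text{if }\tau_N\to\infty .
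\end{equation}

In cases (i) and (ii), $L=O(\log N)$ and $L3^L=o(N)$, so $L^{3/2}|Z|=o_P(1)$ by \eqref{Z}. By Lemma \ref{lin}, $\hat\theta_N$ is interior with probability tending to one, and
\[
\I_L\delta_N=S'Z+o_P(N^{-1/2}+e_N)+o_P(|\delta_N|).
\]
Since $\I_L\to\I$, both statements follow from \eqref{score}.

For (iii) we pass to subsequences. If $\tau_N\to\tau<\infty$, part (i) gives tightness, and the limit is normal only if $\tau=0$, because $W$ has a nonzero fourth cumulant. It remains to exclude tightness when $\tau_N\to\infty$. If $L/\log N\to\infty$, Theorem \ref{cons}(ii) does this. If $L=O(\log N)$ and $\delta_N=O_P(N^{-1/2})$, then Lemma \ref{lin} gives
\[
|S'Z|\le O_P(N^{-1/2})+\big(o_P(1/L)+O_P(L^{3/2}N^{-1/2})\big)\,O_P(Le_N)=o_P(e_N).
\]
This contradicts \eqref{score}.
\end{proof}

\begin{remark}
The constants $3$, $q$ and $x_0$ do not depend on the model. Beyond the threshold, the error is asymptotically confined to the single direction $\I^{-1}v$. The proof of Lemma \ref{ends} shows that it comes from the frequencies near $\pm x_0$, even when the spectrum is singular at $0$.
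\end{remark}

\subsection{Practical Considerations}\label{sec:prac}

The moment conditions themselves are not at fault. The lag differences $X_t-X_{t-k}$, $k\le L$, give equivalent population moments and the same asymptotic variance for each fixed $L$. For them $Y$ is replaced by $\B$, and the proof above gives the limit $\mathcal N(0,\I^{-1})$ for every $L\to\infty$ with $L=O(\log N)$. One can also keep the finite differences and replace $\Omega$ by the exact covariance $\Omega_N$, although the two have the same limit for fixed $L$.

\begin{theorem}[Exact weights]\label{exact}
Let Assumptions \ref{A1} and \ref{A2} hold with $d\ge0$, and let $\int|\nabla^2f_\theta|^2/f$ be bounded for $\theta$ near $\theta_0$. Suppose that $L\to\infty$, $L=o(N)$ and $(1-\epsilon_N)\Omega_N^{-1}\le A_N\le(1+\epsilon_N)\Omega_N^{-1}$ with $\epsilon_N=o_P(L^{-1/2})$. Then
\[
\sqrt N(\hat\theta_N-\theta_0)\dto\mathcal N(0,\I^{-1}).
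\]
\end{theorem}
\begin{proof}See Appendix \ref{app}.\end{proof}

\section{Parameter Estimation of the Fractional Ornstein--Uhlenbeck Process}\label{sec:fou}

\subsection{Introduction}

The fOU process is the stationary solution of $dU_t=-\lambda U_t\,dt+\sigma\,dB^H_t$. Its spectral density is $\frac{\sigma^2}{2\pi}\Gamma(2H+1)\sin(\pi H)|x|^{1-2H}/(\lambda^2+x^2)$; see \cite{CKM}. Fix any step $\alpha>0$ and let $X_t=U_{\alpha t}$. Let $\theta=(H,\lambda,\sigma)$ range over a compact rectangle $\Theta\subset(0,1)\times(0,\infty)^2$, with $\theta_0$ in its interior. For $|x|\le\pi$,
\begin{equation}\label{fou}
f_\theta(x)=C_\theta\sum_{j\in\mathbb Z}\frac{|x+2\pi j|^{1-2H}}{\lambda^2\alpha^2+(x+2\pi j)^2}=|x|^{1-2H}\varphi_\theta(x)+\psi_\theta(x),
\end{equation}
where $C_\theta=\sigma^2\alpha^{2H}\Gamma(2H+1)\sin(\pi H)$ and $\varphi_\theta(x)=C_\theta/(\lambda^2\alpha^2+x^2)$. Both $\varphi_\theta$ and $\psi_\theta$ are positive, even, and smooth in $(\theta,x)$ for $|x|<2\pi$. In the statements below, $(H,\lambda,\sigma)$ is the true value.

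\begin{lemma}\label{check}
The fOU model satisfies Assumptions \ref{A1} and \ref{A2} and the integrability condition of Theorem \ref{exact}, with $d=\max(H-\frac12,0)$. With $e_H=(1,0,0)'$,
\[
(\omega_L,v)=\begin{cases}
\big(1,\ \nabla\log f_{\theta_0}(0)\big)&\text{if }H<\frac12,\\[2pt]
\big(\log L,\ \frac4{\lambda\alpha}\tanh(\frac{\lambda\alpha}2)\,e_H\big)&\text{if }H=\frac12,\\[2pt]
\big(\log L,\ 2e_H\big)&\text{if }H>\frac12 .
\end{cases}
\]
\end{lemma}

\begin{lemma}\label{twostep}
Let $\tilde\theta_N\in\Theta$ satisfy $\tilde\theta_N-\theta_0=O_P(N^{-1/2})$. Compute $\Omega(\tilde\theta_N)$ and $\Omega_N(\tilde\theta_N)$ with $f_{\tilde\theta_N}$ in place of $f$. In the order of symmetric matrices, they lie within factors $1\pm O_P(N^{-1/2}\log N)$ of $\Omega$ and $\Omega_N$ respectively, uniformly in $L\le N/2$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app}. A suitable $\tilde\theta_N$ is the GMM estimator with identity weights and a large fixed number of filters, by \eqref{ident} and Lemma \ref{bounds}.

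\subsection{Consistency and Asymptotic Normality}

\begin{prop}\label{fouprop}
Let $L\to\infty$. Take $A_N=\Omega^{-1}$ with $L\le N/2$, or $A_N=\Omega(\tilde\theta_N)^{-1}$ with $L=o(\sqrt N/\log N)$. Let $L_N^*$ be given by \eqref{Lstar}.
\begin{itemize}
\item[(i)] $\sqrt N(\hat\theta_N-\theta_0)$ is tight if and only if $L-L_N^*$ is bounded above. It has a normal limit if and only if $L-L_N^*\to-\infty$, and the limit is then $\mathcal N(0,\I^{-1})$. The non-normal limits of Theorem \ref{main} hold with $d$, $\omega_L$ and $v$ as in Lemma \ref{check}.
\item[(ii)] $\hat\theta_N$ is consistent if $L-\log_3N-\frac12\log_3\log N\to-\infty$. It is inconsistent if $L-\log_3N-\frac92\log_3\log N\to+\infty$.
\end{itemize}
\end{prop}
\begin{proof}
Lemmas \ref{check} and \ref{twostep} verify the assumptions of Theorems \ref{cons} and \ref{main}. If $L$ lies between $\frac12\log_9N$ and $2\log_9N$, then $\log_9\tau_N^2=L-L_N^*+O(1)$. Outside that range, $\log_9\tau_N^2$ and $L-L_N^*$ diverge in the same direction. This gives (i), and the conditions of Theorem \ref{cons} are translated in the same way.
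\end{proof}

\begin{prop}
Let $L\to\infty$. Take $A_N=\Omega_N^{-1}$ with $L=o(N)$, or $A_N=\Omega_N(\tilde\theta_N)^{-1}$ with $L=o(N/\log^2N)$. Then $\sqrt N(\hat\theta_N-\theta_0)\dto\mathcal N(0,\I^{-1})$.
\end{prop}
\begin{proof}
Combine Theorem \ref{exact} with Lemmas \ref{check} and \ref{twostep}.
\end{proof}

\section{Numerical Size of the End Term}\label{sec:num}

For white noise of unknown variance, the end term can be computed exactly. Take $\sigma_0=1$. The unconstrained optimal GMM estimator of $\sigma^2$ is $1+Y(P)/(2Ln)$, where $P(u)=\sum_{k=1}^L|1-e^{ikx}|^2$. The Cram\'er--Rao bound is about $2/n$, and the theory for fixed $L$ predicts a relative excess of $1/(2L)$ over it. The two ends are independent, so the end term of the estimator has variance $\|R\|^2/(Ln)^2$. Here $\|R\|^2=\sum R_{jk}^2$ is obtained from \eqref{R} in integer arithmetic. The proof of Lemma \ref{ends} gives $\|R\|^2\sim\chi^29^L/L$, with $\chi^2\approx0.1744$.

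\begin{table}[h]
\centering
\caption{The end term for white noise.}\label{tab}
\begin{tabular}{lrrrrrr}
\toprule
$L$&2&3&4&5&6&7\\
\midrule
$\|R\|^2$&16&70&398&2578&18134&135748\\
Ratio to $\chi^29^L/L$&2.26&1.65&1.39&1.25&1.17&1.14\\
End variance divided by $2/n$, $N=1000$&0.002&0.004&0.012&0.052&0.253&1.394\\
Predicted excess $1/(2L)$&0.250&0.167&0.125&0.100&0.083&0.071\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab} shows that the effect is present at ordinary sample sizes. With $N=1000$ and seven filters, the variance of the end term alone exceeds the Cram\'er--Rao bound. The constants depend on the model, so these figures do not transfer directly to the fOU simulations in \cite{BV}.

\appendix
\section{Proofs}\label{app}

\subsection*{Preliminaries}

\emph{A uniform bound.} For $P\in\Pol_K$, Cauchy--Schwarz gives $\max_{[0,4]}P^2\le(2K+1)\int P(u)^2$. So the interval $|x|\le1/K$ carries at most a fraction $3/\pi<1$ of this integral. Off that interval, $f^2\ge1/(CK^2)$. Hence
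\begin{equation}\label{sup}
\max_{[0,4]}|P|\le CK^{3/2}\|P\| .
\end{equation}
The same bound holds for the $m_k$, since $-m_k$ is a Fourier coefficient of $P(u)$.

\emph{Quadratic forms.} Let $F=\sum F_{jk}z_1^jz_2^k$ be real and symmetric. After centering, $\sum F_{jk}X_{N-j}X_{N-k}$ has the law of $\sum\lambda_j(\xi_j^2-1)$, with independent standard normal $\xi_j$. The $\lambda_j$ are the eigenvalues of the Hermitian operator $\K$ on $L^2(dx/2\pi)$ with kernel
\[
\sqrt{f(x)}\,F(e^{ix},e^{-iy})\sqrt{f(y)}.
\]
The cumulant of order $j\ge2$ is $2^{j-1}(j-1)!\tr\K^j$. In particular the variance is $2\|\K\|_{HS}^2$.

\emph{Orthogonal polynomials.} Let $w$ be an even integrable weight with $\log w$ integrable, and let $D_w$ be its Szeg\H o function. Let $J_k$ be the orthonormal cosine polynomials for $w$, with positive leading coefficients. Let $\phi_j(z)$ be the polynomial of degree at most $j$ and unit norm in $L^2(w)$ that is orthogonal to $z,\dots,z^j$ and has $\phi_j(0)>0$. We use the following classical facts.
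\begin{itemize}
\item[(O1)] Viewing $J_k$ as a Laurent polynomial in $z=e^{ix}$, we have $z^kJ_k\to1/(\sqrt2D_w(z))$ locally uniformly in $|z|<1$ \cite[Theorem 12.1.2]{Sze}.
\item[(O2)] The Verblunsky coefficients $\alpha_j$ are real and tend to $0$, and $\phi_j(0)/\phi_{j+1}(0)=(1-\alpha_j^2)^{1/2}$. On the circle, $J_k=(2/(1-\alpha_{2k-1}))^{1/2}\,\mathrm{Re}(z^{-k}\phi_{2k})$ \cite[Chapters 11--12]{Sze}.
\item[(O3)] For $w_0=u^\gamma$ with $\gamma>0$, whose polynomials we mark with a superscript $0$, $J^0_k$ is a multiple of the Jacobi polynomial $P_k^{(\gamma-1/2,-1/2)}(\cos x)$. Moreover $|\alpha_j^0|=\gamma/(j+\gamma+1)$ \cite[Section 8.2]{Ism}, and $\sup_{j,x}|\phi_j^0|^2w_0<\infty$ \cite[Theorems 7.32.2 and 11.5]{Sze}.
\end{itemize}
From now on $w=u^2f^2$ and $\gamma=2-2d\in(1,3)$. Then $\pi_{k+1}(u)=uJ_k/\sqrt2$.

\subsection*{Proof of Lemma \ref{coef}}

We have $\int\pi_{k+1}(u)fh=2^{-1/2}\int J_k\sqrt w\,h$. The functions $J_k\sqrt w$ form an orthonormal basis of the even functions in $L^2$, so $\sum_ks_ks_k'=\I$. The last assertions of the lemma therefore follow from the first.

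We may take $c_0=1$, since $J_k\sqrt w$ is unchanged by rescaling $w$. Put $\tilde\omega_k=1$ if $b_1=0$, and $\tilde\omega_k=\log k$ otherwise. We compare $w$ with $w_0$, in the manner of Bernstein and Szeg\H o.

\emph{Step 1: the weight $w_0$.} Rodrigues' formula, $k$ integrations by parts and the norm of the Jacobi polynomials give, for $s$ near $\gamma/2$,
\[
\int J_k^0u^s=C_k\,\frac{4^s\,\Gamma(s+\frac12)\,\Gamma(k+\gamma-s)}{\Gamma(\gamma-s)\,\Gamma(k+s+1)},\qquad C_k\to2^{-\gamma}\sqrt{2/\pi},
\]
where $C_k$ does not depend on $s$. At $s=\gamma/2$ this is $(\sqrt2\kappa+o(1))/k$, and its logarithmic derivative in $s$ is $-2\log k+O(1)$. This proves the lemma when $w=w_0$ and $h=h_0:=a_1-b_1\log u$.

\emph{Step 2: comparison of the polynomials.} The Fourier coefficients of $r_0$ are $O(|j|^{-1-\beta})$. To see this, cut $r_0$ off smoothly at $|x|\approx1/|j|$ and integrate the outer part by parts twice. Sequences with this decay form a Banach algebra under convolution. Hence the Szeg\H o function $E$ of $e^{2r_0}$, and also $1/E$, have real Taylor coefficients $O(j^{-1-\beta})$. Thus $w=w_0|E|^2$ and $|E(e^{ix})-1|\le C|x|^\beta$. We claim that
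\begin{equation}\label{comp}
\|\phi_j-\phi_j^0/E\|_{L^2(w)}=o(j^{-1/2}).
\end{equation}

Let $m=\lfloor j^{1/(1+\beta)}\rfloor$ and $\eta=m^{-1/2-\beta}+\sqrt m/j$, so that $\eta=o(j^{-1/2})$. Write $[\,\cdot\,]_m$ for the Taylor polynomial of degree $m$. Then $[E]_m$ and $[1/E]_m$ are uniformly bounded, and are within $O(\eta)$ of $E$ and $1/E$ in unweighted $L^2$. For $j'\le j''$ we have $\|\phi^0_{j'}-\phi^0_{j''}\|_{L^2(w_0)}^2=2-2\phi^0_{j'}(0)/\phi^0_{j''}(0)$. By (O2) and (O3), this gives $\|\phi^0_{j\pm m}-\phi^0_j\|_{L^2(w_0)}=O(\eta)$.

The function $\phi_j^0/E$ has norm one in $L^2(w)$. By the uniform bound in (O3), it is within $O(\eta)$ of $F=\phi^0_{j-m}[1/E]_m$, a polynomial of degree at most $j$ with $F(0)>0$. For $g\in\mathrm{span}(z,\dots,z^j)$, the same bounds give
\[
\int\frac{\phi_j^0}E\,\bar g\,w=\int\phi_j^0\,\overline{gE}\,w_0=\int\phi^0_{j+m}\,\overline{g[E]_m}\,w_0+O(\eta\|g\|_{L^2(w)}).
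\]
The last integral is zero. So $F$ has norm $1+O(\eta)$, and its projection on $\mathrm{span}(z,\dots,z^j)$ is $O(\eta)$. Its component along $\phi_j$ is $F(0)/\phi_j(0)>0$. Hence $\|F-\phi_j\|_{L^2(w)}=O(\eta)$, which proves \eqref{comp}.

\emph{Step 3: localization.} Write $G=h/\sqrt w=G_0+G_1$ with $G_0=u^{-\gamma/2}h_0$. Then $G_1\in\Sy_{(\beta-\gamma)/2}$. Let $\vartheta$ be smooth and even, equal to $0$ on $[-1,1]$ and to $1$ off $[-2,2]$. Let $\Upsilon$ be an even Schwartz function with integral one whose Fourier transform is supported in $(-1,1)$. Define $\mathcal A_kG$ as the convolution of $k\Upsilon(k\,\cdot)$ with the periodic extension of $G(x)\vartheta(kx)$. It is an even trigonometric polynomial of degree less than $k$.

If $G_*\in\Sy_\nu$ with $\nu<0$, the second derivative of $G_*(x)\vartheta(kx)$ is $O((|x|+1/k)^{\nu-2})$. Apply Taylor's formula inside the convolution, where the linear term cancels, and use $(|x-y|+1/k)^{-1}\le(|x|+1/k)^{-1}(1+k|y|)$ with distances taken modulo $2\pi$. This yields $|G_*-\mathcal A_kG_*|\le C|x|^\nu(1+k|x|)^{-2}$. The same argument applies to $G_0$, with a logarithmic factor if $b_1\ne0$. Therefore
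\[
\sqrt{w_0}\,|G_0-\mathcal A_kG_0|\le C\,\frac{\tilde\omega_k+|b_1\log|x||}{(1+k|x|)^2},\qquad
\sqrt{w_0}\,|G_1-\mathcal A_kG_1|\le\frac{C|x|^{\beta/2}}{(1+k|x|)^2}.
\]
In particular $\|G-\mathcal A_kG\|_{L^2(w)}=O(\tilde\omega_kk^{-1/2})$.

Now $z^{-k}\phi_{2k}$ is orthogonal in $L^2(w)$ to every trigonometric polynomial of degree less than $k$, and likewise for $w_0$. Hence
\begin{align*}
\int z^{-k}\phi_{2k}\,G\,w&=\int z^{-k}\phi_{2k}(G-\mathcal A_kG)\,w\\
&=\int z^{-k}\phi^0_{2k}\,\bar E\,(G-\mathcal A_kG)\,w_0+o(\tilde\omega_k/k)\\
&=\int z^{-k}\phi^0_{2k}\,(G_0-\mathcal A_kG_0)\,w_0+o(\tilde\omega_k/k)
=\int z^{-k}\phi^0_{2k}\,G_0\,w_0+o(\tilde\omega_k/k).
\end{align*}
The second equality uses \eqref{comp}. The third uses the two pointwise bounds, $|E-1|\le C|x|^\beta$ and the boundedness of $\phi^0_{2k}\sqrt{w_0}$; its error is $O(\tilde\omega_kk^{-1-\beta/2})$. Taking real parts and using (O2),
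\[
\int J_k\sqrt w\,h=(1+o(1))\int J_k^0\sqrt{w_0}\,h_0+o(\tilde\omega_k/k).
\]
Step 1 completes the proof.\qed

\subsection*{Proof of Lemma \ref{bounds}}

\emph{The bulk term.} Let $g_k=(1-e^{ikx})\sqrt f$. Since $d<\frac12$, $g_1$ is bounded and $\frac12$-H\"older. So $g_k=g_1\sum_{j<k}e^{ijx}$ has $\frac12$-H\"older norm at most $Ck^2$. The operator of $\B(P)$ is $\sum_km_k\,g_k\,\mathcal D_n\,\bar g_k$, where $\mathcal D_n$ is the orthogonal projection on the frequencies $0,\dots,n-1$. By \eqref{sup}, its operator norm is at most $CK^C\|P\|$.

Put $g(x,y)=\sum m_kg_k(x)\overline{g_k(y)}$ and let $F_n$ be the Fej\'er kernel. Then
\[
\Var\B(P)=2n\iint|g(x,y)|^2F_n(x-y).
\]
The function $|g|^2$ has $\frac12$-H\"older norm at most $CK^C\|P\|^2$. Also $\int|x|^{1/2}F_n\le Cn^{-1/2}$ and $g(x,x)=P(u)f$. This proves (i). In (iii), the normalized operator tends to $0$ in operator norm and has bounded Hilbert--Schmidt norm. All cumulants of order at least three therefore tend to $0$.

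\emph{The cardioid.} Let $\Phi(\zeta)$ be the root of $\Phi+\Phi^{-1}=2-\zeta$ with $|\Phi|\ge1$. It is analytic off $[0,4]$. By the maximum principle,
\begin{equation}\label{BW}
|P(\zeta)|\le|\Phi(\zeta)|^K\max_{[0,4]}|P| .
\end{equation}
The set $\{|\Phi|\le3\}$ is the filled ellipse with foci $0$ and $4$ and semi-major axis $10/3$. In polar coordinates it is $\{\rho e^{i\varphi}:\rho(15-9\cos\varphi)\le32\}$. For $x,y\in[0,2\pi]$, the point $\zeta(x,y)=(1-e^{ix})(1-e^{iy})$ has $\varphi=\frac{x+y}2-\pi$ and $\rho=2(\cos\frac{x-y}2+\cos\varphi)$. Hence
\[
\rho\,(15-9\cos\varphi)\le2(1+\cos\varphi)(15-9\cos\varphi)=32-2(3\cos\varphi-1)^2 .
\]
So $|\Phi(\zeta(x,y))|\le3$, with equality exactly at the two \emph{peaks} $\pm(x_0,x_0)$ modulo $2\pi$. At $(x_0,x_0)$ we have $\Phi=\Phi_0:=1+2\sqrt2\,i$ and $1/\Phi_0=-e^{ix_0}/3$.

Let $\Lambda=\log\Phi$ and $T=(\Phi-1)/(\Phi+1)$. From $\zeta=-4\sinh^2(\Lambda/2)$, the first two derivatives of $\Lambda$ with respect to $\log\zeta$ are $T$ and $\frac12T(1-T^2)$. At $(x_0,x_0)$, $T=(2+\sqrt2\,i)/3$. The first two derivatives of $\log(1-e^{ix})$ at $x_0$ are $(1+\sqrt2\,i)/(2\sqrt2)$ and $-3/8$. The chain rule gives
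\begin{equation}\label{taylor}
\Lambda\big(\zeta(x_0+t_1,x_0+t_2)\big)=\log\Phi_0+\tfrac i2(t_1+t_2)-\tfrac{\mathsf a}2(t_1^2+t_2^2)-\mathsf b\,t_1t_2+O(|t|^3),
\end{equation}
where $\mathsf a=(14+\sqrt2\,i)/48$ and $\mathsf b=(2-5\sqrt2\,i)/48$. The real part of the quadratic form is negative definite. Fix a small interval $\mathcal J$ centered at $x_0$ such that $2\le|\Phi|\le3e^{-|t|^2/C}$ on $\mathcal J^2$.

\emph{The end term away from the peaks.} We claim that, for some $\varrho<3$,
\begin{equation}\label{off}
|R_P(e^{ix},e^{iy})|\le CK^C\varrho^K\|P\|\qquad\text{for }(x,y)\notin\pm\mathcal J^2 .
\end{equation}
Choose $\eta>0$ so that $|\Phi|\le2$ within distance $3\eta$ of $[0,4]$. If $|x+y|\ge\eta$ modulo $2\pi$, then $1-z_1z_2$ is bounded away from $0$. The claim then follows from \eqref{R}, \eqref{BW}, \eqref{sup} and compactness. If $|x+y|\le\eta$, then $\zeta(x,y)$ is within $2\eta$ of $[0,4]$. By Cauchy's estimate, the $y$-derivative of the left side of \eqref{R} is at most $CK^C2^K\|P\|$ there. That side vanishes at $y=-x$, so the claim follows from the mean value theorem.

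\emph{The end term near the peaks.} We have $D_w(z)=(1-z)^2D(z)^2$ and $\zeta=-\Phi(1-1/\Phi)^2$. So (O1) gives
\begin{equation}\label{szego}
\pi_k(\zeta)\,\Phi^{-k}\longrightarrow-\frac1{2D(1/\Phi)^2}
\end{equation}
locally uniformly off $[0,4]$. Expanding $P$ in the $\pi_k$, we get on $\mathcal J^2$
\[
|P(\zeta)|\le C\|P\|\,|\Phi|^K\le C\|P\|\,3^Ke^{-K|t|^2/C}.
\]
On $\mathcal J^2$, the sum over $k$ in \eqref{R} is $O(K^C\|P\|)$, and $f$ and $(1-z_1z_2)^{-1}$ are bounded. The other peak is the complex conjugate of this one.

The form $\E(P)$ corresponds to $F=(1-(z_1z_2)^n)R_P$. Integrate its squared kernel, using the last bound near the peaks and using \eqref{off} and $f\in L^1$ elsewhere. This gives (ii).\qed

\subsection*{Proof of Lemma \ref{ends}}

Let $\K_N$ be the operator of $L^{3/2}3^{-L}\tilde\omega_L^{-1}\E(P_L)$. The norms $\|P_L\|$ are bounded. By \eqref{off}, up to $o(1)$ in Hilbert--Schmidt norm,
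\[
\K_N=\begin{pmatrix}0&\mathcal T_N\\ \mathcal T_N^*&0\end{pmatrix}\quad\text{on }L^2(\mathcal J)\oplus L^2(-\mathcal J).
\]
The eigenvalues of this block operator are plus and minus the singular values of $\mathcal T_N$.

\emph{The limiting kernel.} For fixed $j$, $Lc_{L-j}/\tilde\omega_L\to c$, and this quantity is $O(j+1)$ uniformly in $L$. By \eqref{szego} and dominated convergence,
\[
\frac L{\tilde\omega_L}\,P_L(\zeta)\,\Phi^{-L}\longrightarrow-\frac c{2D(1/\Phi)^2(1-1/\Phi)}
\]
uniformly for $\zeta\in\zeta(\mathcal J^2)$. In the kernel of $\mathcal T_N$, substitute $x=x_0+t_1/\sqrt L$ and $-y=x_0+t_2/\sqrt L$. Passing to $L^2(\mathbb R,dt)$ multiplies the kernel by $1/(2\pi\sqrt L)$. A constant phase and the factors $e^{i\sqrt Lt_1/2}$ and $e^{i\sqrt Lt_2/2}$ from \eqref{taylor} do not affect singular values, and we remove them. By \eqref{taylor} and the Gaussian bound on $|\Phi|^L$, the remaining kernel is, up to $o(1)$ in $L^2(\mathbb R^2)$,
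\begin{equation}\label{limker}
C_*\big(1-e^{2inx_0}e^{in(t_1+t_2)/\sqrt L}\big)\,\mathsf k(t_1,t_2),\qquad
\mathsf k(t_1,t_2)=e^{-\frac{\mathsf a}2(t_1^2+t_2^2)-\mathsf bt_1t_2}.
\end{equation}
Since $|1-1/\Phi_0|=2\sqrt2/3$ and $|1-e^{2ix_0}|=4\sqrt2/3$, the constant is
\[
C_*=\frac{9\,|c|\,f(x_0)}{64\pi\,|D(1/\Phi_0)|^2}.
\]

\emph{Its singular values.} A Gaussian integration shows that $\mathsf k\mathsf k^*$, after conjugation by a unimodular function, has kernel proportional to
\[
\exp\Big(-\frac{73}{448}(t^2+t'^2)+\frac9{224}\,tt'\Big).
\]
By Mehler's formula its eigenvalues form a geometric sequence, whose ratio $\lambda\in(0,1)$ solves $2\lambda/(1+\lambda^2)=9/73$. The solution is $\lambda=q^2$. Thus $\mathsf k$ has singular values $\varsigma_j=\varsigma_0q^j$, $j\ge0$, and
\[
\sum_j\varsigma_j^2=\iint_{\mathbb R^2}|\mathsf k|^2=\frac\pi{\sqrt{(\mathrm{Re}\,\mathsf a)^2-(\mathrm{Re}\,\mathsf b)^2}}=2\sqrt3\,\pi .
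\]

The second term in \eqref{limker} is a copy of the first, with its singular functions multiplied by $e^{\pm int/\sqrt L}$. Now $n/\sqrt L\to\infty$. By the Riemann--Lebesgue lemma, any finitely many singular functions of one copy are asymptotically orthogonal to those of the other. Singular values are $1$-Lipschitz from the Hilbert--Schmidt norm to $\ell^2$. Truncating the singular value expansion, we conclude that the singular values of $\mathcal T_N$ converge in $\ell^2$ to the sequence $C_*\varsigma_j$ with each term repeated twice.

For independent standard normal variables, $\xi_1^2+\xi_2^2-\xi_3^2-\xi_4^2$ has the law of $2\Xi_0$. The limit in law is therefore $2C_*\sum\varsigma_j\Xi_j$. Its variance is $16\sqrt3\pi C_*^2=c^2\chi^2$, so it has the law of $c\chi W$.

\emph{Independence.} Let $L=O(\log N)$ and let $\K_N'$ be the operator of $n^{-1/2}\B(P_L)$. It tends to $0$ in operator norm and is bounded in Hilbert--Schmidt norm. So the trace of any product of three or more factors $\K_N,\K_N'$ that contains $\K_N'$ tends to $0$. For each $\eta>0$, $\K_N$ is eventually within $\eta$, in Hilbert--Schmidt norm, of an operator of bounded rank and norm. Hence $\tr(\K_N\K_N')\to0$ as well. All mixed cumulants thus tend to $0$. The two limit laws have exponential moments, so joint convergence to independent limits follows.\qed

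\subsection*{Proof of Lemma \ref{lin}}

The coordinates $\mu_k$ do not depend on $L$. We first show that there are $K$ and $C$ with
\begin{equation}\label{ident}
|\theta-\theta_0|^2\le C\sum_{k\le K}\mu_k(\theta)^2\qquad\text{for all }\theta\in\Theta .
\end{equation}
As $\I_K\to\I>0$, this holds near $\theta_0$ for large $K$. If all $\mu_k(\theta)$ vanish, the even function $u(f_\theta-f)$ is orthogonal to all cosine polynomials, so $\theta=\theta_0$. Compactness now gives \eqref{ident}.

By \eqref{Q}, the inequality $\hat Q_N(\hat\theta_N)\le\hat Q_N(\theta_0)$ gives $|Z-\mu(\hat\theta_N)|\le\sqrt3|Z|$. Together with \eqref{ident}, this yields $|\delta_N|\le C|Z|$.

Let $B$ bound the second derivatives of $\mu$ on the segment from $\theta_0$ to $\hat\theta_N$. The norm of such a derivative is a supremum of $\int P(u)\,\partial^2f_\theta$ over $P\in\Pol_L$ with $\|P\|=1$. So we may take $B=CL^{3/2}$, by \eqref{sup}. At an interior minimum, $\nabla\mu(\hat\theta_N)'M(Z-\mu(\hat\theta_N))=0$. Since $S$ is bounded, it follows that
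\[
|S'(Z-\mu(\hat\theta_N))|\le C(\epsilon_N+B|\delta_N|)|Z| .
\]
Finally, $|S'\mu(\hat\theta_N)-S'S\delta_N|\le CB|\delta_N|^2\le CB|\delta_N||Z|$.\qed

\subsection*{Proof of Theorem \ref{exact}}

For an even integrable $g$, let $\V[g]=(\int u^\ell g)_{\ell\le L}$, and let $T(g)$ be the Toeplitz matrix of $g$ of size $N+1$. Put $\Sigma=T(f)$. For $c\in\mathbb R^L$, write $c'\hat\V_N=n^{-1}X'\mathsf QX$ with $\mathsf Q$ symmetric. Then
\[
c'\V[g]=\frac1n\tr(\mathsf QT(g)),\qquad c'\Omega_Nc=\frac2n\|\Sigma^{1/2}\mathsf Q\Sigma^{1/2}\|_{HS}^2 .
\]
The first identity shows that $\mathsf Q\ne0$ when $c\neq0$, so $\Omega_N$ is invertible. Schur complements in Gram matrices give $T(g)\Sigma^{-1}T(g)\le T(g^2/f)$ and $\Sigma^{-1}\le T(1/f)$. By Cauchy--Schwarz,
\begin{equation}\label{fisher}
|\Omega_N^{-1/2}\V[g]|^2\le\frac{\tr\big(T(g)\Sigma^{-1}T(g)\Sigma^{-1}\big)}{2n}\le\frac{N+1}{2n}\int\frac{g^2}f\,\Big(F_{N+1}*\frac1f\Big).
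\end{equation}
As $d\ge0$, the function $1/f$ is continuous, and its Fej\'er means converge to it uniformly.

Redefine $Z=\Omega_N^{-1/2}(\hat\V_N-\V(\theta_0))$, $\mu(\theta)=\Omega_N^{-1/2}(\V(\theta)-\V(\theta_0))$ and $S=\nabla\mu(\theta_0)$. Then \eqref{Q} holds and $\Cov Z=I/n$. By \eqref{fisher}, $S'S\le\I+o(1)$, and the second derivatives of $\mu$ are bounded near $\theta_0$, uniformly in $N$.

Fix $K$, and let $\mathsf P_K$ be the orthogonal projection on $\Omega_N^{1/2}(\mathbb R^K\times\{0\})$. For $y_1,y_2\in\mathbb R^L$, the inner product of $\mathsf P_K\Omega_N^{-1/2}y_1$ and $\mathsf P_K\Omega_N^{-1/2}y_2$ equals that of their first $K$ coordinates under the inverse of the leading $K\times K$ block of $\Omega_N$. By Lemma \ref{bounds}, this block converges to that of $\Omega$, and the first $K$ coordinates of $\hat\V_N$ are asymptotically normal. Hence
\[
S'\mathsf P_KS\to\I_K,\qquad \sqrt n\,S'\mathsf P_KZ\dto\mathcal N(0,\I_K),
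\]
and \eqref{ident} gives $|\theta-\theta_0|\le C|\mu(\theta)|$ for large $N$. Moreover,
\[
n\,\mathbb E|S'(I-\mathsf P_K)Z|^2=\tr(S'S-S'\mathsf P_KS)\le\tr(\I-\I_K)+o(1).
\]
Letting $K\to\infty$, we obtain $S'S\to\I$ and $\sqrt n\,S'Z\dto\mathcal N(0,\I)$.

The argument of Lemma \ref{lin} now gives $|\delta_N|\le C|Z|=O_P(\sqrt{L/N})$, which tends to $0$. It then applies with $B=O(1)$, and yields $S'S\delta_N=S'Z+o_P(N^{-1/2})+o_P(|\delta_N|)$.\qed

\subsection*{Proof of Lemma \ref{check}}

By \eqref{fou}, there is $\eta\in(0,1]$ such that, uniformly on $\Theta$,
\begin{equation}\label{unif}
1/C\le f_\theta\le C|x|^{\eta-1},\qquad|\nabla^jf_\theta|\le Cf_\theta\log^j(2\pi/|x|)\quad(j\le3).
\end{equation}
This gives the $C^2$ property. For $\theta$ near $\theta_0$ we also have $f_\theta^2/f\le C|x|^{-2d-\eta'}$, with $\eta'>0$ as small as we like. Since $2d<1$, the integrability condition holds.

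\emph{Identifiability.} If $H\neq\frac12$, the non-integer powers in the expansion of $f_\theta$ at $0$ determine $H$ and the Taylor series of $\varphi_\theta$. They therefore determine $\lambda$ and $\sigma$. If $H=\frac12$, there are no such powers, and the covariances $\sigma^2e^{-\lambda\alpha k}/(2\lambda)$ determine $\lambda$ and $\sigma$.

\emph{Linear independence.} Suppose that $y'\nabla f=0$, that is,
\[
|x|^{1-2H}\big(y'\nabla\varphi-2y_H\varphi\log|x|\big)+y'\nabla\psi=0 .
\]
No other term can cancel $|x|^{1-2H}\log|x|$, so $y_H=0$. If $H\ne\frac12$, all Taylor coefficients of $y'\nabla\varphi$ at $0$ must vanish. Then $y_\sigma/\sigma=y_\lambda\lambda\alpha^2/(\lambda^2\alpha^2+x^2)$ for all $x$, and $y=0$. If $H=\frac12$, differentiating the covariances gives $y=0$.

\emph{Assumption \ref{A2}.} We use that $\log u-2\log|x|$ is smooth near $0$ and is $O(x^2)$. If $H>\frac12$, write $f=|x|^{-2d}(\varphi+|x|^{2d}\psi)$. The assumption holds with any $\beta<2d$ and with $b=e_H$. If $H<\frac12$, it holds with $d=0$, any $\beta<1-2H$, $b=0$ and $a=\nabla\log f_{\theta_0}(0)$. If $H=\frac12$, then $f$ and $\nabla f+2e_H\varphi\log|x|$ are smooth near $0$. So $d=0$ and $b=e_H\varphi(0)/f(0)$. The identity $\sum_j(s^2+4\pi^2j^2)^{-1}=\coth(s/2)/(2s)$ gives the stated value of $v$.\qed

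\subsection*{Proof of Lemma \ref{twostep}}

Let $\tilde f=f_{\tilde\theta_N}$, and let $\mathcal U=\{|x|<N^{-4/\eta}\}$ with $\eta$ as in \eqref{unif}. Off $\mathcal U$, we have $\tilde f/f=1+O_P(N^{-1/2}\log N)$ uniformly.

A trigonometric polynomial $g$ of degree at most $N$ satisfies $\max|g|^2\le CN\int|g|^2f$. So the integral of $|g|^2(f+\tilde f)$ over $\mathcal U$ is at most $CN^{-3}\int|g|^2f$. Hence $T(\tilde f)$ lies within factors $1\pm O_P(N^{-1/2}\log N)$ of $T(f)$. The quantity $\tr(\mathsf Q\Sigma\mathsf Q\Sigma)$ is increasing in $\Sigma\ge0$, so the claim for $\Omega_N$ follows.

For $P\in\Pol_L$, Bernstein's inequality gives $|P(u(x))|\le N|x|\max_{[0,4]}|P|\le CN^{3/2}|x|\,\|P\|$. So the integral of $P(u)^2(f^2+\tilde f^2)$ over $\mathcal U$ is at most $CN^{-1}\|P\|^2$. This proves the claim for $\Omega$.\qed

\end{document}
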